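# Optimal $L_1$ Rates of a Beta Kernel Estimator for Unbounded Densities with Unknown Convex Support

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a positive density on an unknown bounded open convex set $S\subset\mathbb R^d$. It may be unbounded near the boundary. We assume either that $f$ is a power of a quotient of two positive concave functions (and then put $s=2$), or that $\log f$ is Hölder of order $s$ at the scale of the sets $M(x)=(S-x)\cap(x-S)$. Let $v(x)$ be the volume of $M(x)$, and

$$\Psi_n(f)=\int_S f(x)\,\min\Big\{1,\ \big(nf(x)v(x)\big)^{-s/(2s+d)}\Big\}\,dx .$$

We construct a Beta kernel estimator $f_n$, which uses neither $S$ nor the growth of $f$, such that

$$\mathbb E\int|f_n-f|\le C\,\Psi_n(f).$$

We also prove that every estimator has maximal risk at least $c\,\Psi_n(f)$ over a neighbourhood of $f$, even if $S$ is known. The constants do not depend on $n$ or $S$, and depend on $f$ only through its regularity parameters.

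For $s=2$, $d\ge2$ and $f\asymp\operatorname{dist}(\cdot,\partial S)^{-\alpha}$ with a $C^2$ boundary, the optimal rate has a phase transition at $\alpha=3/(d+2)$. It is $n^{-2/(d+4)}$ below this value, $n^{-2/(d+4)}\log n$ at it, and $n^{-2(1-\alpha)/(d+1-2\alpha)}$ above it. On a polytope, no pole of order $\alpha<1$ slows the rate. We also obtain adaptation to $s$ in a bounded range and, for known regularity, confidence sets with expected radius of order at most $\Psi_n(f)$.

*Key words and phrases.* Beta kernel, unbounded density, $L_1$ error, unknown support, local minimax risk, Macbeath region.

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are independent observations with a common density $f$. When $f$ lives on $[0,1]$, Chen (1999) estimates $f(x)$ by averaging over the sample the beta density with parameters $x/b+1$ and $(1-x)/b+1$. Bouezmarni and Rolin (2001) proved that, for $f\in C^2([0,1])$, the mean $L_1$ error at the best bandwidth is $O(n^{-2/5})$. Their constant involves weighted integrals of $|f'|$ and $|f''|$.

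They also proposed the estimator for densities with a pole at an end point. In that case they showed that the estimate tends to infinity at the pole, and they examined the $L_1$ error by simulation. Both of their test densities have a pole of order $0.7$, and for both the constant in their bound is infinite. This raises two questions. How well can an unbounded density be estimated in $L_1$? Which poles are harmless? For two classes of densities that are regular inside a bounded convex support, we answer both up to constant factors, in every dimension and without knowledge of the support.

Consistency near a pole was studied further by Bouezmarni and Scaillet (2005) and Bouezmarni and Rolin (2007). On the line, poles can also be treated by a transformation (Marron and Ruppert (1994), Geenens (2014)) or by a shape constraint (Baraud, Halconruy and Maillard (2022)). The rates for Beta and Dirichlet kernels in Bertin and Klutchnikoff (2011), Ouimet and Tolosana-Delgado (2022) and Bertin, Genest, Klutchnikoff and Ouimet (2023) concern bounded densities on a known simplex.

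Hölder densities on more general domains are treated by Bertin, Klutchnikoff and Ouimet (2023) and Bertin and Klutchnikoff (2026). The first of these papers replaces an unknown convex domain by the convex hull of a subsample, and we shall do the same. Log-concave densities have an unknown convex support but are bounded. Kur, Dagan and Rakhlin (2019) showed that their minimax $L_1$ rate is $n^{-2/(d+4)}$ up to logarithms. We know of no earlier minimax $L_1$ rate for densities that are unbounded along the boundary of an unknown support in dimension $d\ge2$.

Our estimator places a symmetric Beta kernel on half of the largest part of the convex hull that is symmetric about $x$. Its bandwidth is a power of the number of observations in that window. Such symmetric regions go back to Macbeath (1952). Their use in coverings is due to Ewald, Larman and Rogers (1970) and Bárány and Larman (1988).

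In Section 2 we define the two classes and show that the mean $L_1$ error is at most $C\Psi_n(f)$ at each of their members. In Section 3 we show that no estimator improves on this order over a neighbourhood of $f$. Thus $\Psi_n(f)$ is the order of the local minimax risk, and ignorance of the support costs only a constant factor. In Section 4 we evaluate $\Psi_n(f)$ for unbounded densities and find the phase transition. Section 5 deals with unknown smoothness and with confidence sets. We do not seek sharp constants, and we do not treat poles in the interior of the support.

## 2 $L_1$-rates of Convergence of the Estimator

Throughout, $f$ is positive on a bounded open convex set $S\subset\mathbb R^d$ and vanishes elsewhere. Its distribution is $\mu$, and $|E|$ is the volume of a set $E$. For $x\in S$ let

$$M(x)=M_S(x)=\{y:\ x+y\in S,\ x-y\in S\},\qquad v(x)=|M(x)|,\qquad m(x)=f(x)v(x).$$

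Let $\|\cdot\|_x$ be the norm whose open unit ball is $M(x)$. For $S=(0,1)$ we have $v(x)=2\min(x,1-x)$.

**The classes.** Let $A>0$. In both classes the set $S$ is arbitrary.

The class $\mathcal R(A)$ consists of the densities

$$f=(w_1/w_2)^A,\qquad w_1,w_2\ \text{positive and concave on }S .$$

We show in Section 4 that, for suitable $A$, it contains any given finite mixture of Beta or Dirichlet densities. The same holds for a power of $\operatorname{dist}(\cdot,\partial S)$ multiplied by a function that is positive and $C^2$ on $\bar S$.

For the second class, let $s>0$ and let $q$ be the largest integer smaller than $s$. For $z\in S$, consider a function $\varphi$ on the ball $\{x:\|x-z\|_z\le1/2\}$. Let $[\varphi]_z$ be the smallest common bound on its derivatives of orders $1,\dots,q$ and on the Hölder constant of exponent $s-q$ of $D^q\varphi$. All norms here are induced by $\|\cdot\|_z$. The class $\mathcal H(s,A)$ consists of the densities with

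$$[\log f]_z\le A\qquad\text{for all }z\in S .$$

For $S=(0,1)$ and $s=2$, this says that $|(\log f)^{(j)}(x)|$ is at most a constant times $\min(x,1-x)^{-j}$, for $j=1,2$.

We write $\mathcal C(A)$ for either class, with $s=2$ in the case of $\mathcal R(A)$. Put

$$\rho=\frac{s}{2s+d},\qquad \psi(x)=\min\{1,(nm(x))^{-\rho}\},\qquad \Psi_n(f)=\int_S f\psi .$$

The classes and $\Psi_n$ are invariant under affine changes of variable.

**The estimator.** Let $W$ be a bounded open convex set, symmetric about $0$, with associated norm $\|\cdot\|_W$. For $0<b\le1$ define the probability density

$$K_{W,b}(y)=\frac{c_b}{|W|}\,\big(1-\|y\|_W^2\big)_+^{1/(2b)},\qquad c_b=\frac{\Gamma(1+\frac d2+\frac1{2b})}{\Gamma(1+\frac d2)\,\Gamma(1+\frac1{2b})}.$$

For $W=(-\frac12,\frac12)$ this is Chen's kernel at the midpoint of $[0,1]$, centred at $0$.

Fix an integer $\ell\ge s/2$. Let $a_1,\dots,a_\ell$ solve $\sum_j a_j=1$ and $\sum_j a_jj^{2i}=0$ for $1\le i<\ell$. In the manner of Schucany and Sommers (1977), set

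$$L_{W,b}=\sum_{j=1}^{\ell}a_jK_{(j/\ell)W,\,b}.$$

For $s\le2$ one may take $\ell=1$. Then $L_{W,b}=K_{W,b}$ and the estimator is nonnegative.

Let $n\ge3$ and $k=\lfloor n/3\rfloor$. Let $P$ be the interior of the convex hull of $X_{k+1},\dots,X_{2k}$. For $x\in P$ put

$$W(x)=\tfrac12M_P(x),\qquad N(x)=\#\{i\le k:\ X_i\in x+W(x)\},$$

and put $N(x)=0$ outside $P$. The estimator is zero where $N(x)=0$. Elsewhere it is

$$f_n(x)=\frac1k\sum_{i=1}^kL_{W(x),\,b(x)}(X_i-x),\qquad b(x)=N(x)^{-\beta},\qquad\beta=\frac2{2s+d}. \tag{1}$$

The last third of the sample is kept for Section 5. We write

$$J_n=\int_{\mathbb R^d}|f_n(x)-f(x)|\,dx .$$

Unless stated otherwise, the positive constants $c,C$ and those implied by $\asymp$ depend only on $d,s,A,\ell$. They may change from line to line.

**Theorem 2.1** *(Upper bound). For every $f\in\mathcal C(A)$ and every $n\ge3$,*

$$\mathbb E(J_n)\le C\,\Psi_n(f).$$

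*The same holds if the exponent $\beta$ in (1) is replaced by any number in $[\beta,\beta+1/\log n]$.*

**Remark 1.** As $n\to\infty$, the quantity $n^\rho\Psi_n(f)$ increases to

$$B(f)=\int_Sf(x)^{1-\rho}\,v(x)^{-\rho}\,dx. \tag{2}$$

Hence $\mathbb E(J_n)\le C\,B(f)\,n^{-\rho}$. This has the form of the bound of Bouezmarni and Rolin, but no derivative appears in (2). On $(0,1)$ with $s=2$, it is finite exactly when $\int_0^1f(x)^{3/5}\{x(1-x)\}^{-2/5}dx<\infty$.

The proof rests on five lemmas, in which $f\in\mathcal C(A)$. The geometric parts of the first two are classical, and we include the short arguments.

**Lemma 2.1** *Let $z\in S$ and $t=\|x-z\|_z<1$. For every positive concave $w$ on $S$ and every $y\in\mathbb R^d$,*

$$(1-t)w(z)\le w(x)\le(1+t)w(z),\qquad (1-t)\|y\|_x\le\|y\|_z\le(1+t)\|y\|_x .$$

*If $t\le1/2$, each of $f,v,m,\psi$ takes comparable values at $x$ and $z$. Moreover $m\le C$, so that $\Psi_n(f)\ge cn^{-\rho}$.*

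**Proof.** The function $u\mapsto w(z+u(x-z))$ is positive and concave for $|u|<1/t$. So its values at $u=\pm1$ are at least $(1-t)w(z)$. Their sum is at most $2w(z)$, which gives the first pair of inequalities.

For $y\ne0$, the function $1/\|y\|_x=\sup\{u\ge0:x\pm uy\in S\}$ is positive and concave in $x$, because $S$ is convex. This gives the second pair.

The comparison follows for $v$, and for $f\in\mathcal R(A)$. For $f\in\mathcal H(s,A)$, the definition gives $|\log f(x)-\log f(z)|\le A$. Finally, $1\ge\mu(z+\frac12M(z))\ge c\,m(z)$. ■

From now on $a=1/(4d)$ and $\varepsilon=a/6$.

**Lemma 2.2** *There is a countable set $Z\subset S$ such that the sets $z+\varepsilon M(z)$, $z\in Z$, are disjoint and the sets $U_z=z+\frac a2M(z)$ cover $S$. Moreover,*

$$\sum_{z\in Z}m(z)\psi(z)\asymp\Psi_n(f).$$

**Proof.** Take a maximal disjoint family of sets $z+\varepsilon M(z)$. It is countable since the sets are open. For $x\in S$, the set $x+\varepsilon M(x)$ meets a member $z+\varepsilon M(z)$ of the family. Comparing the norms at $x$ and $z$ through a common point, by Lemma 2.1,

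$$\|x-z\|_z<\varepsilon+\varepsilon\,\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon=\frac a2 .$$

By Lemma 2.1 again, the integrals of $f\psi$ over $z+\varepsilon M(z)$ and over $U_z$ are both comparable to $m(z)\psi(z)$. Summing over $z$ completes the proof. ■

By Auerbach's lemma, for each $z$ there is a basis $e_1,\dots,e_d$ in whose coordinates

$$|y|_\infty\le\|y\|_z\le d\,|y|_\infty .$$

We call these the coordinates at $z$, and write $Q_z(u)=\{x:|x-z|_\infty\le u\}$. Then

$$|Q_z(u)|\asymp u^dv(z),\qquad U_z\subset Q_z(a/2),\qquad Q_z(2a)\subset\{x:\|x-z\|_z\le1/2\}.$$

Almost surely $P\subset S$, so that $W(x)\subset\frac12M(x)$. For $x\in P$, Lemma 2.1 therefore gives

$$\lambda(x):=\mathbb E\big(N(x)\mid P\big)=k\,\mu(x+W(x))\asymp kf(x)|W(x)| . \tag{3}$$

**Lemma 2.3** *Let $G_z$ be the event $\{Q_z(a)\subset P\}$. Then $\mathbb P(G_z^c)\le2^de^{-cnm(z)}$. On $G_z$ we have $\lambda(x)\ge c\,nm(z)$ for all $x\in U_z$.*

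**Proof.** In the coordinates at $z$, consider the $2^d$ boxes

$$\{x:\ a<\sigma_i(x-z)_i<2a\ \text{ for all }i\},\qquad\sigma\in\{-1,1\}^d .$$

Each has probability at least $c\,m(z)$. So, outside an event of probability at most $2^de^{-ckm(z)}$, each contains one of $X_{k+1},\dots,X_{2k}$.

In that case every open orthant with vertex $x\in Q_z(a)$ contains one of these points. No closed half-space with $x$ on its boundary can then contain them all, and so $x\in P$.

On $G_z$ we have $z+aM(z)\subset P$. For $x\in U_z$ this gives $M_P(x)\supset\frac a2M(z)$, and (3) gives the bound on $\lambda(x)$. ■

### 2.1 Bias and Variance of the Estimator

If $Y$ has density $K_{W,b}$, then $R_b=\|Y\|_W$ has density proportional to $r^{d-1}(1-r^2)^{1/(2b)}$ on $(0,1)$. Thus $R_b^2$ has the beta distribution with parameters $d/2$ and $1+1/(2b)$, whatever $W$ is. It is stochastically increasing in $b$, and Stirling's formula gives

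$$\mathbb E(R_b^s)\le Cb^{s/2},\qquad\int|L_{W,b}|\le C,\qquad\int L_{W,b}^2\le\frac{Cb^{-d/2}}{|W|}. \tag{4}$$

Write $T_{W,b}f(x)=\int L_{W,b}(y)f(x+y)\,dy$. Since our windows are random, we need a bound on the bias that is valid for all windows at once.

**Lemma 2.4** *There is a nonrandom function $\Delta(x,b)$, nondecreasing in $b\in(0,1]$, such that*

$$|T_{W,b}f(x)-f(x)|\le\Delta(x,b)\le Cf(x)\qquad\text{whenever }W\subset\tfrac12M(x),$$

*and*

$$\int_{U_z}\Delta(x,b)\,dx\le C\,b^{s/2}m(z)\qquad\text{for all }z\in Z .$$

**Proof.** Let first $f\in\mathcal H(s,A)$. The chain rule gives $[f]_x\le Cf(x)$. So, for $\|y\|_x\le1/2$, the value $f(x+y)$ differs from its Taylor polynomial of degree $q\le2\ell-1$ by at most $Cf(x)\|y\|_x^s$. The kernel $L_{W,b}$ has integral one. Its moments of orders $1,\dots,2\ell-1$ vanish, by symmetry and by the choice of the $a_j$. By (4) we may take $\Delta(x,b)=Cf(x)b^{s/2}$.

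Let now $f\in\mathcal R(A)$. For $r\le1/2$ put

$$\omega(x,r)=\sup_{\|y\|_x\le r}|f(x+y)+f(x-y)-2f(x)| ,$$

which is at most $Cf(x)$. Each $K_{(j/\ell)W,b}$ is a symmetric density and $\sum a_j=1$. Hence the bias is at most

$$\Delta(x,b)=\tfrac12\sum_j|a_j|\ \mathbb E\,\omega(x,R_b/2).$$

This is nondecreasing in $b$. By (4) it remains to prove that

$$\int_{U_z}\omega(x,r)\,dx\le Cr^2m(z). \tag{5}$$

We may assume $r\le a/(4d)$, since otherwise (5) follows from $\omega\le Cf$.

The functions $\chi_i=-A\log(w_i/w_i(z))$ are convex. By Lemma 2.1 they satisfy $|\chi_i|\le A\log2$ on $Q_z(2a)$. On the square $|t_1|,|t_2|\le A\log2$, the function $e^{t_2-t_1}+4^At_1$ is convex and nondecreasing in each variable. Therefore

$$\frac f{f(z)}=\big(e^{\chi_2-\chi_1}+4^A\chi_1\big)-4^A\chi_1$$

is a difference of two convex functions bounded by $C$ on $Q_z(2a)$. Let $h$ be either of them.

Let $x\in U_z$, $\|y\|_x\le r$ and $t=2dr\le a/2$. Then $|y|_\infty\le2r$, so $y$ lies in the convex hull of the points $\pm te_i$. The second difference of $h$ at $x$ is a nonnegative, even, convex function of $y$. Hence

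$$0\le h(x+y)+h(x-y)-2h(x)\le\sum_{i=1}^d\big\{h(x+te_i)+h(x-te_i)-2h(x)\big\}.$$

For a convex function $g$ bounded by $C$ on $[-2a,2a]$, the measure $g''$ has mass at most $4C/a$ on $[-a,a]$. Consequently

$$\int_{-a/2}^{a/2}\{g(u+t)+g(u-t)-2g(u)\}\,du=\int_{-a/2}^{a/2}\!\int(t-|u-u'|)_+\,g''(du')\,du\le Ct^2 .$$

Apply this to the $i$-th term along the $i$-th coordinate, and integrate over the other coordinates of $Q_z(a/2)$. The result is at most $Cr^2v(z)$. Multiplying by $f(z)$ gives (5). ■

**Lemma 2.5** *Let $x\in P$ and $\lambda=\lambda(x)$. For any nonnegative exponent in (1),*

$$\mathbb E\big(|f_n(x)-f(x)|\ \big|\ P\big)\le Cf(x). \tag{6}$$

*For an exponent in $[\beta,\beta+1/\log n]$,*

$$\mathbb E\big(|f_n(x)-f(x)|\ \big|\ P\big)\le\Delta\big(x,\min\{1,(\lambda/2)^{-\beta}\}\big)+Cf(x)\lambda^{-\rho}. \tag{7}$$

**Proof.** Write $N,W,b$ for their values at $x$. Given $P$, the count $N$ is binomial with mean $\lambda$. Given also $N\ge1$, the bandwidth is fixed, and the $N$ points in $x+W$ are independent with density $kf/\lambda$ on that set.

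The conditional mean of $|f_n(x)|$ is then at most $(N/\lambda)\int|L_{W,b}(y)|f(x+y)\,dy\le C(N/\lambda)f(x)$. This proves (6).

The conditional mean of $f_n(x)$ is $(N/\lambda)T_{W,b}f(x)$. Under the assumption of (7), we have $e^{-1}N^{-\beta}\le b\le N^{-\beta}$, so that $b^{-d/2}\le CN^{1-2\rho}$. By (3) and (4), the conditional variance is at most

$$\frac N{k\lambda}\int L_{W,b}^2(y)f(x+y)\,dy\le C\,\frac{Nb^{-d/2}f(x)}{k\lambda|W|}\le C\,\frac{N^{2-2\rho}f(x)^2}{\lambda^2}.$$

Therefore

$$\mathbb E\big(|f_n(x)-f(x)|\ \big|\ P,N\big)\le f(x)\Big|\frac N\lambda-1\Big|+\frac N\lambda\,\Delta(x,b)+Cf(x)\frac{N^{1-\rho}}\lambda .$$

This also holds for $N=0$, with the last two terms read as zero.

If $\lambda<1$, then (7) follows from (6). Let $\lambda\ge1$ and average over $N$. The first term has mean at most $f(x)\lambda^{-1/2}\le f(x)\lambda^{-\rho}$. The third has mean at most $Cf(x)\lambda^{-\rho}$, by Jensen's inequality. For the second, use the monotonicity of $\Delta$ on the event $N\ge\lambda/2$. The complementary event has probability at most $4/\lambda$, and there the term is at most $Cf(x)$. ■

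### 2.2 Proof of Theorem 2.1

Outside $P$ the error equals $f(x)$. Together with (6), this gives for every $z\in Z$

$$\mathbb E\Big(\int_{U_z}|f_n-f|\ \Big|\ P\Big)\le C\,m(z). \tag{8}$$

Suppose that $nm(z)\ge1$. On $G_z$, Lemma 2.3 and (7) bound the conditional error at each $x\in U_z$ by

$$\Delta(x,b_z)+Cf(x)(nm(z))^{-\rho},\qquad b_z=\min\{1,(c\,nm(z))^{-\beta}\}.$$

Since $\beta s/2=\rho$, Lemma 2.4 bounds the integral of this over $U_z$ by $Cm(z)(nm(z))^{-\rho}$. On $G_z^c$ we use (8). Thus

$$\mathbb E\int_{U_z}|f_n-f|\le Cm(z)\big\{(nm(z))^{-\rho}+e^{-cnm(z)}\big\}\le C\,m(z)\psi(z).$$

If $nm(z)<1$, then $\psi(z)=1$ and the last bound follows from (8). Summing over $z$ and using Lemma 2.2 proves the theorem. ■

**Remark 2.** For $f\in\mathcal H(s,A)$ we took $\Delta(x,b)=Cf(x)b^{s/2}$. The same proof then gives $\mathbb E|f_n(x)/f(x)-1|\le C\psi(x)$ at every $x\in S$. So $f_n(x_n)/f(x_n)\to1$ in probability whenever $nm(x_n)\to\infty$, even if $x_n$ tends to a pole.

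## 3 Lower Bound for All Estimators

In this section we show that $\Psi_n(f)$ measures the difficulty of the estimation problem near $f$. For $f\in\mathcal C(A)$ define the neighbourhood

$$\mathcal V(f)=\{g\in\mathcal C(A+1):\ f/2\le g\le2f\}.$$

All its members have the support $S$ and satisfy $\Psi_n(g)\le2\Psi_n(f)$.

**Theorem 3.1** *(Local minimax risk). For every $f\in\mathcal C(A)$ and every $n\ge3$,*

$$c\,\Psi_n(f)\le\inf_{\hat g}\sup_{g\in\mathcal V(f)}\mathbb E_g\int|\hat g-g|\le\sup_{g\in\mathcal V(f)}\mathbb E_g\int|f_n-g|\le C\,\Psi_n(f).$$

*The infimum is over all estimators based on $n$ observations, including those that use $S$ and $f$. In particular, the rate $n^{-\rho}$ is attainable on $\mathcal V(f)$ if and only if $B(f)<\infty$.*

For the class $\mathcal R(A)$ we must perturb $f$ at all distances from the boundary simultaneously, without leaving $\mathcal R(A+1)$. The next lemma allows this.

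**Lemma 3.1** *There is $c_0>0$, depending only on $d$, with the following property. Suppose that $\varphi\in C^2(S)$ and, for all $x\in S$ and $y\in\mathbb R^d$,*

$$|D\varphi(x)[y]|\le c_0\|y\|_x,\qquad|D^2\varphi(x)[y,y]|\le c_0\|y\|_x^2 .$$

*Then $e^\varphi$ is a quotient of two positive concave functions.*

**Proof.** We use a self-concordant barrier. By Nesterov and Nemirovskii (1994, Theorems 2.5.1 and 2.1.1), there are $\vartheta\ge1$, depending only on $d$, and a convex $F\in C^3(S)$ such that

$$(DF(x)[y])^2\le\vartheta\,D^2F(x)[y,y],$$

and such that $D^2F(x)[y,y]<1$ implies $x+y\in S$. Applied to $\pm y$, the second property gives $\|y\|_x^2\le D^2F(x)[y,y]$.

Take $c_0=1/(16\vartheta)$ and $G=F-8\vartheta\varphi$. In every direction,

$$|DG|\le\big(\sqrt\vartheta+\tfrac12\big)\sqrt{D^2F},\qquad D^2G\ge\tfrac12D^2F .$$

Hence $(DG)^2\le8\vartheta D^2G$, which says that $e^{-G/(8\vartheta)}$ is concave. So is $e^{-F/(8\vartheta)}$, and their quotient is $e^\varphi$. ■

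**Proof of Theorem 3.1.** The upper bound is Theorem 2.1, and the last assertion follows from the two bounds and Remark 1. For the lower bound we use the cube method of Assouad (1983).

*The perturbations.* By Lemma 2.2 there is a finite set $Z'\subset Z$ with $\sum_{z\in Z'}m(z)\psi(z)\ge c\Psi_n(f)$. For $z\in Z'$ put

$$r_z=1\big/\big\lceil(nm(z))^{1/(2s+d)}\big\rceil .$$

Then $r_z\le1$, $r_z^s\asymp\psi(z)$ and $nm(z)r_z^{2s+d}\le1$. Divide the cube $Q_z(\varepsilon/(2d))$, which lies in $z+\varepsilon M(z)$, into $r_z^{-d}$ congruent cubes $I$.

Fix two nonzero, nonnegative $C^\infty$ functions with disjoint compact supports in $(0,1)^d$. Let $\eta_{1,I}$ and $\eta_{2,I}$ be their copies on $I$, obtained by translation and scaling in the coordinates at $z$. For a small constant $\kappa>0$ set

$$h_I=\kappa\,r_z^s\,(\eta_{1,I}-c_I\eta_{2,I}),$$

where $c_I$ is chosen so that $\int fh_I=0$. By Lemma 2.1 we have $c_I\asymp1$, and

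$$\int f|h_I|\asymp\kappa\,r_z^{s+d}m(z),\qquad n\int fh_I^2\le C\kappa^2 . \tag{9}$$

The $h_I$ have disjoint supports. For each choice of signs $\sigma=(\sigma_I)$ let

$$f_\sigma=f\Big(1+\sum_I\sigma_Ih_I\Big).$$

If $\kappa$ is small, $f_\sigma$ is a density between $f/2$ and $2f$.

*Membership in the class.* We have $f_\sigma=fe^\varphi$, where $\varphi=\sum_I\varphi_I$ and $\varphi_I=\log(1+\sigma_Ih_I)$. In the norm $\|\cdot\|_z$, the derivative of order $j$ of $\varphi_I$ is at most $C\kappa r_z^{s-j}$, for $0\le j\le q+1$. Hence the derivatives up to order $q$ are at most $C\kappa$, and

$$\|D^q\varphi_I(x)-D^q\varphi_I(x')\|\le C\kappa\,r_z^{s-q}\min\{1,\|x-x'\|_z/r_z\}\le C\kappa\|x-x'\|_z^{s-q}.$$

Let $z'\in S$. If $I$ meets the ball $\{x:\|x-z'\|_{z'}\le1/2\}$, then the norms at $z$ and $z'$ are comparable, by Lemma 2.1. Each point lies in the support of at most one $\varphi_I$, so at most two of them contribute to a difference between two points. Thus $[\varphi]_{z'}\le C\kappa$. For small $\kappa$ this proves $f_\sigma\in\mathcal H(s,A+1)$ when $f\in\mathcal H(s,A)$.

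Let $f=(w_1/w_2)^A\in\mathcal R(A)$. With $s=2$, the first two derivatives of $\varphi$ at $x$ are at most $C\kappa$ in the norm $\|\cdot\|_x$. For small $\kappa$, Lemma 3.1 gives $e^\varphi=w_3/w_4$ with $w_3,w_4$ positive and concave. The geometric means $(w_1^Aw_3)^{1/(A+1)}$ and $(w_2^Aw_4)^{1/(A+1)}$ are concave, so $f_\sigma\in\mathcal R(A+1)$.

*The risk.* Let $\sigma$ and $\sigma'$ differ only at $I$. By (9),

$$\int\frac{(f_{\sigma'}-f_\sigma)^2}{f_\sigma}\le8\int fh_I^2\le\frac{C\kappa^2}n .$$

So the laws of the two samples are at total variation distance at most $\frac12(e^{C\kappa^2}-1)^{1/2}$, which is at most $\frac12$ for small $\kappa$. For any estimator $\hat g$,

$$\int_I|\hat g-f_\sigma|+\int_I|\hat g-f_{\sigma'}|\ge2\int f|h_I| .$$

Integrating against the minimum of the two laws gives

$$\mathbb E_\sigma\int_I|\hat g-f_\sigma|+\mathbb E_{\sigma'}\int_I|\hat g-f_{\sigma'}|\ge\int f|h_I| .$$

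Average over $\sigma$ and sum over $I$. By (9),

$$\max_\sigma\mathbb E_\sigma\int|\hat g-f_\sigma|\ge\frac12\sum_I\int f|h_I|\ge c\kappa\sum_{z\in Z'}m(z)r_z^s\ge c\,\Psi_n(f).\qquad■$$

## 4 Rates for Unbounded Densities

We first check that the classes contain the usual unbounded densities. For this purpose we extend their definitions to positive functions on $S$ with arbitrary integral.

**Lemma 4.1** *For a fixed $S$, the union of the classes $\mathcal R(A)$ is closed under sums, products and real powers. It contains the positive concave functions, among them $\operatorname{dist}(\cdot,\partial S)$. It also contains the functions that are positive and $C^2$ in a neighbourhood of $\bar S$.*

*For every $s$, a finite product of real powers of concave polynomials that are positive on $S$ lies in some $\mathcal H(s,A)$.*

**Proof.** Powers are immediate, and products follow from the concavity of geometric means. For sums let $p=A+A'$. Then

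$$\Big(\frac{w_1}{w_2}\Big)^A+\Big(\frac{w_3}{w_4}\Big)^{A'}=u_0^{\,p}\,\big(u_1^{-p}+u_2^{-p}\big),$$

where $u_0^p=w_1^Aw_3^{A'}$, $u_1^p=w_2^Aw_3^{A'}$ and $u_2^p=w_1^Aw_4^{A'}$. The $u_i$ are concave, and so is $(u_1^{-p}+u_2^{-p})^{-1/p}$.

If $h$ is positive and $C^2$ near $\bar S$, Lemma 3.1 applies to $A^{-1}\log h$ for large $A$. Indeed, the Euclidean length of $y$ is at most $\operatorname{diam}(S)\|y\|_x$.

Finally, let $w$ be a concave polynomial that is positive on $S$. By Lemma 2.1, the polynomial $y\mapsto w(z+y)/w(z)$ lies between $1/2$ and $3/2$ for $\|y\|_z\le1/2$. Its coefficients in the coordinates at $z$ are therefore bounded uniformly in $z$, and so is $[\log w]_z$. ■

We measure the size of the poles by an exponent $0\le\alpha<1$ and the condition

$$\int_Ef\le\Lambda\,\big(|E|/|S|\big)^{1-\alpha}\qquad\text{for all Borel sets }E\subset S . \tag{10}$$

It holds for some $\Lambda$ if $f\in L_{1/\alpha}$, by Hölder's inequality. It also holds if $f=O(\operatorname{dist}(\cdot,\partial S)^{-\alpha})$, because the points within distance $\delta$ of $\partial S$ have volume $O(\delta)$.

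Put

$$\gamma=\frac{2(1-\alpha)}{d+1-2\alpha},\qquad\alpha^*=1-\frac{s(d-1)}{2(s+d)},\qquad
\tau_n=\begin{cases}n^{-\rho}&\text{if }\alpha<\alpha^*,\\ n^{-\rho}\log n&\text{if }\alpha=\alpha^*,\\ n^{-\gamma}&\text{if }\alpha>\alpha^*.\end{cases}$$

The three cases correspond to $\gamma>\rho$, $\gamma=\rho$ and $\gamma<\rho$. For $s=2$ we have $\alpha^*=3/(d+2)$.

**Theorem 4.1** *(Phase transition). Let $f\in\mathcal C(A)$ satisfy (10), and let $n\ge3$. Constants may now depend on $\alpha$ and $\Lambda$.*

*(i) If $S$ is a polytope, in particular if $d=1$, then $\Psi_n(f)\asymp n^{-\rho}$. The constants depend also on the number of simplices in a triangulation of $S$.*

*(ii) If $d\ge2$, then $\Psi_n(f)\le C\tau_n$, whatever $S$ is.*

*(iii) If $d\ge2$, $\partial S$ is of class $C^2$ and $f\asymp\operatorname{dist}(\cdot,\partial S)^{-\alpha}$, then $\Psi_n(f)\asymp\tau_n$, with constants depending on $f$.*

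*Consequently, if $d\ge2$ and $A,\Lambda$ are large enough in terms of $d,s,\alpha$, the minimax $L_1$ risk over all $f\in\mathcal C(A)$ satisfying (10) is of exact order $\tau_n$. It is attained by $f_n$, which does not depend on $\alpha$, $A$, $\Lambda$ or $S$.*

**Proof.** By affine invariance we may take $|S|=1$. Fubini's theorem gives

$$\Psi_n(f)=\rho\int_1^\infty\mu\{m\le t/n\}\;t^{-\rho-1}\,dt. \tag{11}$$

Suppose that, for some $0<\theta<1$,

$$|\{v\le\eta\}|\le C\eta^\theta\qquad\text{for all }\eta>0. \tag{12}$$

A dyadic decomposition then gives $\int_{\{v>\eta\}}v^{-1}\le C\eta^{\theta-1}$. On the set $\{m\le u\}$ we have $f\le u/v$. Using (10) on $\{v\le\eta\}$, we obtain

$$\mu\{m\le u\}\le C\eta^{\theta(1-\alpha)}+Cu\,\eta^{\theta-1}.$$

With $\eta=u^{1/(1-\alpha\theta)}$ this becomes

$$\mu\{m\le u\}\le C\,u^{\theta(1-\alpha)/(1-\alpha\theta)}. \tag{13}$$

(i) Let $x$ be interior to a simplex $T\subset\bar S$, with barycentric coordinates $x_0,\dots,x_d$, of which $x_0$ is the largest. Changing each $x_i$, $1\le i\le d$, by less than $x_i/d$ keeps the point inside $T$. Hence $v(x)\ge c|T|\,x_0x_1\cdots x_d$.

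It follows that $\int_Tv^{-\theta}\le C|T|^{1-\theta}$ for each $\theta<1$. Summing over a triangulation and using Markov's inequality gives (12). For $\theta=1/(2-\alpha)$ the exponent in (13) is $1/2$, which exceeds $\rho$. So (11) gives $\Psi_n(f)\le Cn^{-\rho}$. The reverse inequality is in Lemma 2.1.

(ii) For every convex body of volume one, (12) holds with $\theta=2/(d+1)$ and a constant depending only on $d$. This is the bound on the wet part in Bárány and Larman (1988), combined with their comparison of $v(x)$ with the smallest volume of a cap containing $x$. The exponent in (13) is then $\gamma$, and

$$\Psi_n(f)\le Cn^{-\gamma}\int_1^nt^{\gamma-\rho-1}dt+n^{-\rho}\le C\tau_n .$$

(iii) At a point of $\partial S$ farthest from the origin, all principal curvatures are positive. They stay bounded away from zero on a small patch $\Gamma$ around that point.

Let $x$ be at a small distance $\delta$ from $\partial S$, with nearest boundary point in $\Gamma$. The hyperplane through $x$ parallel to the tangent plane at that point cuts off a cap of volume at most $C\delta^{(d+1)/2}$. This cap contains half of $x+M(x)$, so $m(x)\le C\delta^{(d+1)/2-\alpha}$.

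The points of this kind at distance at most $\delta$ have probability at least $c\delta^{1-\alpha}$. Hence $\mu\{m\le u\}\ge cu^\gamma$ for $0<u\le1$. By (11),

$$\Psi_n(f)\ge cn^{-\gamma}\int_1^nt^{\gamma-\rho-1}dt\ge c\tau_n .$$

For the last assertion, the upper bound follows from (ii) and Theorem 2.1. For the lower bound, take $f$ proportional to $(1-|x|^2)^{-\alpha}$ on the unit ball. By Lemma 4.1, the set $\mathcal V(f)$ lies in the stated class when $A$ and $\Lambda$ are large. Now apply (iii) and Theorem 3.1. ■

**Remark 3.** The beta and truncated gamma densities simulated by Bouezmarni and Rolin (2001) lie in some $\mathcal R(A)$ and satisfy (10). So the nonnegative version of (1) estimates them at the rate $n^{-2/5}$ that those authors obtained for $C^2([0,1])$, without being told the interval. In the same way, every finite mixture of Dirichlet densities is estimated at the rate $n^{-2/(d+4)}$.

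Theorem 3.1 also decides cases beyond (10). For $p>0$, the density

$$f(x)=\frac p{x\log^{1+p}(e/x)},\qquad0<x<1,$$

lies in some $\mathcal R(A)$, because $x\log(e/x)$ is concave. By (2), the rate $n^{-2/5}$ is attainable on $\mathcal V(f)$ exactly when $p>2/3$.

**Remark 4.** For $d\ge2$ the rate $n^{-\gamma}$ cannot be improved even if the formula of the density is known and only its support is not. To see this, adapt the construction of Kim and Samworth (2016). The unit ball contains $\nu\asymp\delta^{-(d-1)/2}$ pairs of disjoint caps of height $\delta$. Remove one cap from each pair, and normalize $(1-|x|^2)^{-\alpha}$ on what remains.

The normalizing constant does not depend on the choices made. Each remaining cap has probability $p\asymp\delta^{(d+1)/2-\alpha}$. Choose $\delta$ so that $p\asymp1/n$ and $np\le1/2$. The last step in the proof of Theorem 3.1 then bounds the maximal risk below by $\nu p/2\asymp n^{-\gamma}$.

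The exponent $\gamma$ is familiar from convex hulls of samples from this density on the ball (Affentranger (1991)). A related contrast between polytopes and balls occurs for the entropy of bounded convex functions (Gao and Wellner (2017)).

## 5 Unknown Smoothness and Confidence Sets

In this section we use the observations $X_{2k+1},\dots,X_{3k}$. Once $\ell$ is fixed, the estimator (1) depends on $s$ only through the exponent $\beta$. This exponent can be selected from the data at no cost in rate.

**Theorem 5.1** *(Adaptation). Fix $\ell$. There is an estimator $f_n^*$, which is a probability density and depends only on $\ell$ and the data, such that*

$$\mathbb E\int|f_n^*-f|\le C\,\Psi_n(f)$$

*for all $0<s\le2\ell$, $A>0$, $f\in\mathcal C(A)$ and $n\ge3$. As before, $C$ depends on $d,s,A,\ell$.*

**Proof.** Compute (1) with each of the exponents $j/\log n$, $0\le j\le\lceil2\log n\rceil$. By (6), these functions are almost surely integrable. Replace each by its positive part normalized to have integral one, or by a fixed density if that part vanishes. This at most doubles the $L_1$ error. Call the resulting densities $g_j$.

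Let $\mu_k$ be the empirical measure of $X_{2k+1},\dots,X_{3k}$, and let $E_{ij}=\{g_i>g_j\}$. The minimum distance estimate of Devroye and Lugosi (2001, Chapter 6) selects $f_n^*$ among the $g_j$ in such a way that

$$\int|f_n^*-f|\le3\min_j\int|g_j-f|+4\max_{i,j}|\mu_k(E_{ij})-\mu(E_{ij})| .$$

One of the exponents lies in $[\beta,\beta+1/\log n]$. So the first term has mean at most $C\Psi_n(f)$, by Theorem 2.1. By Hoeffding's inequality, the second has mean at most $C\{(1+\log\log n)/n\}^{1/2}$. This is at most $C\Psi_n(f)$, because $\Psi_n(f)\ge cn^{-\rho}$ and $\rho<1/2$. ■

The rate $\Psi_n(f)$ depends on the unknown poles and support, but its order can be read from the data. Put

$$\hat\Psi_n=\frac1k\sum_{i=2k+1}^{3k}\big(1+N(X_i)\big)^{-\rho}.$$

**Theorem 5.2** *(Confidence sets). Let $0<\delta<1$. There is a constant $C_\delta$, depending only on $\delta,d,s,A,\ell$, such that for all $f\in\mathcal C(A)$ and $n\ge3$,*

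$$\mathbb P\big(J_n\le C_\delta\hat\Psi_n\big)\ge1-\delta,\qquad\mathbb E(\hat\Psi_n)\le C\,\Psi_n(f).$$

**Proof.** A binomial variable $N$ with mean $\lambda$ satisfies $\mathbb E(1+N)^{-1}\le1/\lambda$, and hence $\mathbb E(1+N)^{-\rho}\le\lambda^{-\rho}$. By Lemma 2.3 we get $\mathbb E(1+N(x))^{-\rho}\le C\psi(z)$ for $x\in U_z$. Lemma 2.2 then gives the bound on $\mathbb E(\hat\Psi_n)$.

In the other direction, (3) gives $\lambda(x)\le Cnm(x)$, so that $\mathbb E(1+N(x))^\rho\le C/\psi(x)$. With sums over $2k<i\le3k$, let

$$V_1=\frac1k\sum_i\psi(X_i),\qquad V_2=\frac1k\sum_i\psi(X_i)^2\big(1+N(X_i)\big)^\rho .$$

Then $\mathbb E(V_1)=\Psi_n(f)$ and $\mathbb E(V_2)\le C\Psi_n(f)$. The Cauchy–Schwarz inequality gives $\hat\Psi_n\ge V_1^2/V_2$.

Since $0\le\psi\le1$, Chebyshev's inequality gives

$$\mathbb P\big(V_1<\Psi_n(f)/2\big)\le\frac4{k\Psi_n(f)}\le Cn^{\rho-1}.$$

This is at most $\delta/3$ once $n\ge n_0$, where $n_0$ depends only on $\delta,d,s,A$. For $n<n_0$ we always have $V_1\ge cn_0^{-\rho}\ge cn_0^{-\rho}\Psi_n(f)$. In both cases there is $c_\delta>0$ such that $V_1\ge c_\delta\Psi_n(f)$ with probability at least $1-\delta/3$.

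By Markov's inequality and Theorem 2.1, each of $V_2$ and $J_n$ exceeds $3C\Psi_n(f)/\delta$ with probability at most $\delta/3$. Outside these three exceptional events, $J_n\le C_\delta V_1^2/V_2\le C_\delta\hat\Psi_n$. ■
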